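\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Sub}{\textnormal{\textsc{Subsume}}}
\newcommand{\pfree}{\mathsf{free}}
\newcommand{\pinside}{\mathsf{inside}}
\newcommand{\pleft}{\mathsf{left}}
\newcommand{\pright}{\mathsf{right}}
\newcommand{\paround}{\mathsf{around}}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}

\title{Subsumption Is an Optimal Local Rule\\ for Random-Order Interval Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online unweighted interval selection with revoking, an algorithm maintains a set of disjoint intervals, and may take a new interval by permanently discarding those it conflicts with. Borodin and Karavasilis \cite{BK24} showed that the greedy algorithm that replaces an interval only by a subinterval has a competitive ratio between $2$ and $2.5$ under random-order arrivals. They suggested that additional replacement rules, particularly for partial conflicts, might do better.

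We show that the opposite holds for memoryless rules that only compare the endpoints of the new interval with those of its conflicts. If such a rule makes any other kind of replacement with positive probability, its competitive ratio is unbounded. This includes the one-way algorithm, which is unbounded on instances with two lengths and no better than $2$-competitive on a single length. We deduce a lower bound of $2$ for all randomized memoryless algorithms that see the coordinates of the new interval, of its conflicts, and of a bounded number of its neighbours in the solution. The bound is tight, since we prove that the subsumption algorithm has ratio exactly $2$. Finally, we raise the lower bound for unrestricted algorithms from $\frac{12}{11}$ to $\frac43$, even with randomization and a single interval length.
\end{abstract}

\section{Introduction}

In interval selection, intervals on the real line arrive one at a time, and we want to end with as many pairwise disjoint intervals as possible. We work with revocable acceptances. A new interval can always be taken, at the price of discarding the intervals in the solution that it conflicts with, and a discarded item is lost for good. An adversary chooses the instance, and its items arrive in uniformly random order.

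The simplest useful algorithm takes a new interval if it has no conflict, or if it is contained in an interval of the solution. We call it \Sub. Borodin and Karavasilis \cite{BK24} showed that its competitive ratio lies between $2$ and $2.5$, and that no deterministic algorithm is better than $\frac{12}{11}$-competitive. They named three possible improvements: a ratio of $2$ for \Sub, a better algorithm obtained from more replacement rules, and a larger general lower bound.

The second possibility looks especially promising. In the hard instance for \Sub, one interval partially overlaps two optimal intervals and blocks both. Exchanging it for an interval that ends earlier loses nothing at that moment, and it gains on this instance. We show that this exchange destroys competitiveness. So does every other added rule that depends only on the shape of the conflict.

\medskip
\noindent\textbf{Related Work.} When intervals arrive by increasing starting time, Faigle and Nawijn \cite{FN95} obtain an optimal solution with revoking. For adversarial order and $k$ different lengths, Borodin and Karavasilis \cite{BK23} show that \Sub\ is $2k$-competitive, and that this is optimal among deterministic algorithms and among randomized memoryless ones. Garay et al.\ \cite{GGKMY97} obtain a logarithmic ratio for call control on the line by also taking any interval that is less than half as long as each of its conflicts. Emek et al.\ \cite{EHR16} give a $6$-competitive randomized algorithm that uses additional memory.

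For random order and a single length, it is shown in \cite{BK23} that a deterministic memoryless algorithm can beat $2$ only if it is \emph{one-way}, meaning that it replaces in one direction. Li, Lavasani and Pankratov \cite{LLP26} prove that the one-way algorithm Revoke-to-the-Left has ratio about $1.27$ on simple chains. It is noted in \cite{BK24} that no extension of this ratio to all single-length instances is known. Without revoking, random arrivals are studied by G\"obel et al.\ \cite{GHKSV14} and Garg et al.\ \cite{GKK24}. In the related model of random-order streams, Alexandru et al.\ \cite{ADHKN26} prove a lower bound of $\frac98$ for unit intervals and sublinear space.

\medskip
\noindent\textbf{Our Results.} All our results concern unweighted intervals in random order, and instances may contain repeated intervals, as in \cite{BK23,BK24}. A \emph{pattern rule} takes a new interval with a probability that depends only on how its endpoints are ordered relative to those of its conflicts. A \emph{local algorithm} may also use the actual coordinates, and may look at a bounded number of neighbouring intervals in the solution. Neither has any other memory.

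\begin{enumerate}
\item We determine which pattern rules have a finite competitive ratio (Theorem~\ref{thm:class}). They are those that act with positive probability in the two situations where \Sub\ acts, and in no other. Here we ignore ties between endpoints. In this sense \Sub\ is the only competitive deterministic pattern rule.

\item Revoke-to-the-Left has unbounded ratio on two-length instances, and ratio at least $2$ on single-length instances (Corollary~\ref{cor:rtl}). The rule of Garay et al.\ has unbounded ratio as well (Corollary~\ref{cor:garay}).

\item Every local algorithm, deterministic or randomized, has ratio at least $2$ (Theorem~\ref{thm:local}). The ratio of \Sub\ is exactly $2$ (Theorem~\ref{thm:two}).

\item Every randomized online algorithm has ratio at least $\frac43$, even on a single length and with the number of items known (Theorem~\ref{thm:all}).
\end{enumerate}

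Local algorithms form a proper subclass of the memoryless algorithms of \cite{BK23}, which may inspect the entire solution. We do not prove the bound of $2$ for that larger class. The instances in the first three results use very large multiplicities, so the unbounded ratios we obtain grow very slowly with the number of items.

Several of our tools have earlier sources. Repeating an interval to force a randomized decision is from \cite{BK23}. Reducing to comparison-based algorithms by Ramsey's theorem is a standard method \cite{MSM85,NS95}. Our main construction makes a one-way rule imitate Hammersley's process for longest increasing subsequences \cite{AD95}. Our upper bound charges to the predecessor traces of \cite{BK24}, but follows them forward in time.

\medskip
\noindent\textit{Organization of the paper.} Section 2 defines the classes of algorithms and explains how we use multiplicities. Section 3 classifies the pattern rules. Section 4 proves the matching bounds for local algorithms, and Section 5 proves the bound of $\frac43$. Section 6 lists open problems.

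\section{Preliminaries}

An instance is a finite multiset of intervals $[s,f)$, whose members we call \emph{items}. Two intervals \emph{conflict} if they intersect. An interval in the current solution is \emph{held}. We write $OPT$ for the size of an optimal solution and $ALG$ for the size of the algorithm's final solution. The competitive ratio is $CR=\sup OPT/\E[ALG]$. The supremum is over instances, and the expectation is over the order and the algorithm's coins.

\begin{definition}[Local algorithm]
Fix an integer $r\ge0$. The \emph{view} of an arriving interval $I$ consists of $I$, the held intervals that conflict with it, and the $r$ nearest other held intervals on each side (all of them, if there are fewer). A \emph{local algorithm} of radius $r$ takes $I$ with a probability that is a function of its view, using fresh randomness at each step.
\end{definition}

An instance is \emph{generic} if any two items are identical or have no common endpoint. The arrival of a copy of a held interval cannot change the solution. For any other arrival $I$ in a generic instance, let $J_1,\dots,J_q$ be the held intervals that conflict with $I$, from left to right. The \emph{pattern} of $I$ is $\pfree$ if $q=0$, and $(q,\alpha,\beta)$ otherwise. Here $\alpha\in\{\In,\Out\}$ records whether the left endpoint of $I$ lies in $J_1$, and $\beta$ records whether its right endpoint lies in $J_q$. The pattern determines the order of all $2q+2$ endpoints. We name the patterns with one conflict:
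\[
\pinside=(1,\In,\In),\quad \pleft=(1,\Out,\In),\quad \pright=(1,\In,\Out),\quad \paround=(1,\Out,\Out).
\]

\begin{definition}[Pattern rule]
A \emph{pattern rule} $p$ takes an interval of pattern $\tau$ with probability $p(\tau)$. Its \emph{support} is the set of patterns with $p(\tau)>0$. Its competitive ratio is measured over generic instances.
\end{definition}

On generic instances, \Sub\ is the deterministic rule with support $\{\pfree,\pinside\}$. Revoke-to-the-Left takes a new interval unless one of its conflicts ends earlier, so its support is $\{\pfree,\pinside,\pleft\}$.

Our instances consist of some \emph{light} items and a list of \emph{heavy} intervals, ordered from slowest to fastest. Each heavy interval has many copies. The items \emph{slower} than a heavy interval $H$ are the light items and the copies of heavy intervals earlier in the list. They cut the input sequence into \emph{$H$-periods}, including one before the first slower item and one after the last. Only $H$ and faster intervals arrive within an $H$-period.

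Fix a local algorithm. At each step it draws a uniform coin from $[0,1)$, and takes the item if the coin is below the acceptance probability. The intervals of the instance form finitely many views, whatever the multiplicities. Let $\pi$ be the least positive acceptance probability among these views, or $1$ if there is none. An arrival is \emph{lucky} if its coin is below $\pi$. An interval is \emph{enabled} if it is not held and would currently be taken with positive probability. Thus a lucky copy of an enabled interval is always taken.

A run is \emph{$T$-separated} if, for every heavy $H$, every $H$-period contains at least $T$ lucky copies of $H$.

\begin{lemma}\label{lem:sep}
For all $T\ge1$ and $\delta>0$, the multiplicities of the heavy intervals can be chosen so that the run is $T$-separated with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Generate the order from independent uniform arrival times in $[0,1]$. Suppose there are $h$ heavy intervals, and choose their multiplicities from slowest to fastest. Once the items slower than $H$ are fixed, there are finitely many $H$-periods, and almost surely each has positive duration. As the multiplicity of $H$ grows, the probability that some $H$-period has fewer than $T$ lucky copies tends to $0$. Make it at most $\delta/h$. Adding faster intervals does not affect this event, so a union bound finishes the proof.
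\end{proof}

The value of $OPT$ does not depend on the multiplicities. Runs that are not separated therefore contribute at most $\delta\cdot OPT$ to $\E[ALG]$, which we can make as small as we like. In Section 3 it suffices to bound $ALG$ on separated runs.

\section{Main Analysis for Pattern Rules}

A rule with $p(\pfree)=0$ never takes anything. In Sections 3.1 and 3.2 we assume that $p(\pfree)>0$.

\subsection{Case of rules that can be trapped}

Most rules can be held to a solution of constant size while $OPT$ grows. The light items are the disjoint intervals $O_i=[3i,3i+2)$ for $1\le i\le m$, so $OPT\ge m$. Given $\alpha,\beta\in\{\In,\Out\}$, define $H_i=[s_i,f_i)$ for $0\le i\le m+1$ by
\[
s_i=\begin{cases} i/(m+2)&\text{if }\alpha=\In,\\ -i/(m+2)&\text{if }\alpha=\Out,\end{cases}
\qquad
f_i=\begin{cases}3i+1&\text{if }\beta=\In,\\ 3i+\frac52&\text{if }\beta=\Out.\end{cases}
\]
The $H_i$ pairwise conflict, so at most one of them is held. Also, $H_i$ conflicts with $O_j$ exactly when $j\le i$. Each of the next three proofs uses some of the $H_i$ as heavy intervals, with larger indices faster, and considers a $1$-separated run.

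\begin{lemma}\label{lem:around}
If $p(\pinside)=0$ or $p(\paround)>0$, then $CR(p)=\infty$.
\end{lemma}
\begin{proof}
Use only $H_{m+1}$, which contains every light item. It is taken before the first light item arrives. If $p(\pinside)=0$, it is never replaced. If $p(\paround)>0$, a light item may replace it, but a lucky copy restores it before the next light item arrives. In both cases $ALG=1$.
\end{proof}

\begin{lemma}\label{lem:many}
If $p(q,\alpha,\beta)>0$ for some $q\ge2$, then $CR(p)=\infty$.
\end{lemma}
\begin{proof}
Use $H_0,\dots,H_m$, with these values of $\alpha$ and $\beta$. Suppose that exactly $q-1$ light items are held just after a light arrival, and let $O_i$ be the rightmost. We claim that one of them is discarded in the $H_0$-period that follows.

Assume not. The period contains a lucky copy of $H_0$. After it, some heavy interval is held, because $H_0$ is $\pfree$ if none was held before. Only heavy intervals arrive in the period, so one remains held until its end. The $H_i$-period that begins at this copy of $H_0$ contains a lucky copy of $H_i$. When it arrives, the solution consists of the $q-1$ light items and some $H_j$. We have $j<i$, since $H_j$ is disjoint from $O_i$. Hence $H_i$ has pattern $(q,\alpha,\beta)$, and it displaces the light items. This contradiction proves the claim.

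By induction, at most $q-2$ light items are held just before each light arrival. Therefore $ALG\le q$.
\end{proof}

\begin{lemma}\label{lem:twoway}
If $p(\pleft)>0$ and $p(\pright)>0$, then $CR(p)=\infty$.
\end{lemma}
\begin{proof}
Use $H_1,\dots,H_{m+1}$, with $\alpha=\beta=\In$. We show by induction that every $H_1$-period ends with the solution $\{H_{m+1}\}$, which gives $ALG=1$. By the induction hypothesis, such a period starts with the solution $\emptyset$, $\{H_{m+1}\}$, or $\{O_i\}$ for some $i$.

In the first case, a heavy interval is taken no later than the first lucky $H_1$. In the third case, consider the $H_i$-period that starts at the same moment. Everything that arrives in it conflicts with $O_i$, and $H_i$ has pattern $\pleft$ while $O_i$ is held. So the first change replaces $O_i$ by a heavy interval, no later than the first lucky $H_i$.

Once the solution is a single heavy interval, it remains a single heavy interval until the next light arrival. In all three cases this state is reached before the last $H_{m+1}$-period within our $H_1$-period. During that last period, $H_{m+1}$ is either held or has pattern $\pright$, and a lucky copy of it arrives.
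\end{proof}

\subsection{Case of one-way rules}

In this section we assume that
\begin{equation}\label{eq:oneway}
\{\pfree,\pleft\}\ \subseteq\ \text{support of }p\ \subseteq\ \{\pfree,\pinside,\pleft\}.
\end{equation}
Such a rule never shrinks its solution, and it may take many optimal intervals. We make it give nearly all of them back. Taking a short interval in place of a long one frees some space. The long intervals to its right then slide left, one after another, and carry this space to the next short interval in the solution. When enough space has arrived there, that short interval is replaced by a long one.

Fix $K\ge2$ and a multiple $m$ of $K$. Let $\eta=\frac1{10m}$ and $\theta_i=\frac12-2i\eta$. The light items $O_i$ and the heavy intervals $H_i$ are now
\[
O_i=[\,i,\ i+1-\eta\,)\quad(1\le i\le m),\qquad
H_i=[\,i-K+1+\theta_i,\ i+\theta_i-\eta\,)\quad(K\le i\le m),
\]
with larger indices faster (Figure~\ref{fig:oneway}). The instance is generic. Its lengths are $1-\eta$ and $K-1-\eta$, which coincide when $K=2$.

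\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=1.3,yscale=0.45]
\foreach \i in {1,...,6}{
  \draw[line width=0.5mm] (\i,0)--({\i+0.85},0);
  \node[below] at ({\i+0.42},0) {$O_{\i}$};
}
\foreach \i in {3,...,6}{
  \draw[line width=0.5mm] ({\i-1.7},{\i-2})--({\i+0.55},{\i-2});
  \node[right] at ({\i+0.55},{\i-2}) {$H_{\i}$};
}
\end{tikzpicture}
\caption{The instance for one-way rules with $K=3$ and $m=6$ (not to scale).}\label{fig:oneway}
\end{figure}

Say that $O_i$ occupies \emph{site} $i$, and that $H_i$ occupies sites $i-K+1,\dots,i$. The interval $H_i$ starts inside $O_{i-K+1}$ and ends inside $O_i$, after the start of $H_{i+K-1}$ if that interval exists. So two intervals conflict exactly when they share a site, and $OPT=m$. A site is \emph{vacant} if no held interval occupies it. The \emph{hole} of a held interval is the maximal run of vacant sites immediately to its left.

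By \eqref{eq:oneway}, every change either adds an interval, or replaces one interval by another that ends earlier. There are at most $m$ additions and at most $2m$ different intervals, so the whole run has at most $2m^2$ changes. We set $T=2m^2+1$. The next three lemmas concern a $T$-separated run.

\begin{lemma}\label{lem:structure}
\begin{enumerate}
\item[(a)] No heavy interval other than $H_m$ is ever $\pfree$ on arrival.
\item[(b)] Just before a light arrival, every held heavy interval has an empty hole, and every held light item has a hole of at most $K-2$ sites.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show, by downward induction on $i$, that none of $H_i,\dots,H_m$ is enabled at the end of an $H_i$-period. By the choice of $T$, the period contains a lucky copy of $H_i$ that causes no change. At that moment $H_i$ is not enabled. If $i<m$, this copy ends an $H_{i+1}$-period, so no faster interval is enabled either. Only $H_i,\dots,H_m$ arrive in the rest of the period, so the solution does not change again. This completes the induction.

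For (a), suppose that $H_i$ is $\pfree$ on arrival, with $i<m$. Then sites $i-K+1,\dots,i$ are vacant. If site $i+1$ is also vacant, $H_{i+1}$ is $\pfree$. Otherwise $i+1$ is the first site of a held interval, and $H_{i+1}$ has pattern $\pleft$. Either way $H_{i+1}$ is enabled at the end of an $H_{i+1}$-period, a contradiction.

For (b), a light arrival ends an $H_K$-period, so no heavy interval is enabled. If a held $H_i$ had a nonempty hole, $H_{i-1}$ would have pattern $\pleft$. If a held $O_i$ had a hole of at least $K-1$ sites, $H_i$ would have pattern $\pleft$.
\end{proof}

List the indices of the light items in order of arrival. Let $\lambda(x)$ be the length of the longest increasing subsequence of this list that ends at $x$, and let $\Lambda=\max_x\lambda(x)$. An \emph{insertion} is a step in which a $\pfree$ light item is taken while some light item to its right is held. Let $a_t$ be the number of insertions among the first $t$ light arrivals.

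\begin{lemma}\label{lem:rank}
Suppose that at some moment there have been $a$ insertions, and $O_x$ is the $j$-th held interval from the left. Then
\begin{equation}\label{eq:rank}
j\le \frac xK+\lambda(x)+a.
\end{equation}
Moreover, $ALG\le \frac mK+\Lambda+a_m$.
\end{lemma}
\begin{proof}
We use induction on time. While $O_x$ is held, its rank $j$ changes only when an interval is added to its left. By Lemma~\ref{lem:structure}(a), the only heavy interval that can be added is $H_m$, which occupies the last site. So the rank of $O_x$ grows only at an insertion, and then both sides of \eqref{eq:rank} grow by one.

Now consider the step at which $O_x$ is taken. If no light item is held to its left, then $j-1$ heavy intervals fit in the first $x-1$ sites, and $j\le x/K+1$. Otherwise let $O_y$ be the nearest held light item on the left, and let $j'$ be its rank. The intervals between them are heavy, so $K(j-j'-1)\le x-y$. Since $O_y$ arrived earlier, $\lambda(x)\ge\lambda(y)+1$. Hence
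\[
j\le j'+1+\frac{x-y}K\le \frac xK+\lambda(y)+1+a\le\frac xK+\lambda(x)+a.
\]

For the last claim, apply \eqref{eq:rank} to the rightmost light item $O_x$ of the final solution, which is followed by at most $(m-x)/K$ heavy intervals. If there is no such item, then $ALG\le m/K$.
\end{proof}

It remains to bound the insertions. They need holes, and holes are scarce as long as there have been few insertions.

\begin{lemma}\label{lem:holes}
Just before the $t$-th light arrival, at most $K(K-2)(\Lambda+a_{t-1})$ sites lie in holes.
\end{lemma}
\begin{proof}
Let $c$ be the number of held light items. By Lemma~\ref{lem:structure}(b), at most $(K-2)c$ sites lie in holes. If $c>0$, let $O_x$ be the rightmost held light item, and let $j$ be its rank. The first $j$ held intervals and their holes partition the sites $1,\dots,x$. A heavy interval accounts for exactly $K$ sites, and a light item for at most $K-1$. So $x\le Kj-c$, and \eqref{eq:rank} gives $c\le K(\Lambda+a_{t-1})$.
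\end{proof}

\begin{theorem}\label{thm:oneway}
Let $p$ satisfy \eqref{eq:oneway}. For suitable multiplicities, the instance above has $OPT=m$ and
\[
\E[ALG]\le\frac{2m}K+e^{K^3}\cdot O(\sqrt m).
\]
For $K=2$ it has $\E[ALG]\le \frac m2+O(\sqrt m)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:sep} with $\delta=1/m$. Condition on the positions of all heavy copies and on the coins of all steps. This determines whether the run is $T$-separated, and we assume that it is. The light items still fill their $m$ positions in uniformly random order. In particular
\[
\Pr[\Lambda\ge k]\le\binom mk\frac1{k!}\le\Big(\frac{e^2m}{k^2}\Big)^k,
\]
and taking $k=\lceil3\sqrt m\,\rceil$ gives $\E[\Lambda]=O(\sqrt m)$.

An insertion requires the new light item to fall in a hole. For $K=2$ all holes are empty at light arrivals, so $a_m=0$ and Lemma~\ref{lem:rank} gives the second bound.

For general $K$, the holes just before the $t$-th light arrival are determined by the first $t-1$ light items. The $t$-th one is uniform among the remaining $m-t+1$. For $t\le t^*=m-m/K$, Lemma~\ref{lem:holes} therefore gives
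\[
\E[a_t-a_{t-1}]\le\frac{K^2\,\E[\Lambda+a_{t-1}]}{m-t+1}\le\frac{K^3}m\,\E[\Lambda+a_{t-1}].
\]
It follows that $\E[\Lambda+a_{t^*}]\le(1+K^3/m)^m\,\E[\Lambda]\le e^{K^3}\E[\Lambda]$. Since $a_m\le a_{t^*}+m/K$, Lemma~\ref{lem:rank} gives the first bound.
\end{proof}

Letting $m$ tend to infinity, and then $K$, we obtain the following.

\begin{corollary}\label{cor:rtl}
Every rule satisfying \eqref{eq:oneway}, including Revoke-to-the-Left, has unbounded ratio on instances with two lengths, and ratio at least $2$ on instances with one length.
\end{corollary}

\subsection{The classification}

\begin{theorem}\label{thm:class}
A pattern rule has a finite competitive ratio if and only if its support is exactly $\{\pfree,\pinside\}$. Every pattern rule has ratio at least $2$.
\end{theorem}
\begin{proof}
Let $CR(p)$ be finite. Then $p(\pfree)>0$. By Lemmas~\ref{lem:around}--\ref{lem:twoway}, the support consists of $\pfree$, $\pinside$, and at most one of $\pleft$ and $\pright$. Corollary~\ref{cor:rtl} excludes $\pleft$, and the mirror image of its instance excludes $\pright$. The converse is Lemma~\ref{lem:lazy} in the appendix.

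For the bound of $2$ we may now assume that the support is $\{\pfree,\pinside\}$, and use the instance of \cite{BK24}. It has light items $[0,2)$ and $[3,5)$, and the heavy interval $[1,4)$. In a $1$-separated run the heavy interval is taken first and is never replaced.
\end{proof}

\section{Local Algorithms}

Knowing the coordinates need not help an algorithm, because the adversary can stretch the line without changing which intervals conflict. We start with a concrete example. For $\rho=\frac12$ it is the algorithm of Garay et al.\ \cite{GGKMY97}, as described in \cite[Section 3.2]{BK23}.

\begin{corollary}\label{cor:garay}
Fix $0<\rho\le1$. Extend \Sub\ so that it also takes $I$ whenever $|I|<\rho|J|$ for every held $J$ that conflicts with $I$. The resulting algorithm has unbounded ratio.
\end{corollary}
\begin{proof}
Let $b=1+1/\rho$, and move the $i$-th smallest endpoint of a generic instance to $b^i$. If $J$ ends at $b^j$ and $I$ ends earlier, then $|I|<b^{j-1}\le|J|/(b-1)=\rho|J|$. So on the stretched instance, the algorithm takes a new interval exactly when it ends before all its conflicts. This is Revoke-to-the-Left, and Corollary~\ref{cor:rtl} applies.
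\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:local}
Every local algorithm, of any fixed radius, has competitive ratio at least $2$.
\end{theorem}
\begin{proof}
Let $A$ have radius $r$, and let $F$ map each view to its acceptance probability. We find a pattern rule whose ratio is at most that of $A$, and then apply Theorem~\ref{thm:class}.

\emph{Removing the coordinates.} A view with distinct endpoints has a \emph{shape} $(\tau,u,v)$. Here $\tau$ is its pattern, and $u,v\le r$ are the numbers of non-conflicting intervals that it shows on the left and on the right. For a given shape, every set of reals of the right size is the endpoint set of exactly one view.

Fix an integer $s\ge1$. For each of the finitely many shapes with at most $s$ conflicts, colour the endpoint sets by $\lfloor sF\rfloor$. We apply the infinite Ramsey theorem once for each shape. This gives an infinite set $X_s\subseteq\mathbb N$ and numbers $p_s(\sigma)\in[0,1]$, such that $|F-p_s(\sigma)|\le1/s$ on all views of such a shape $\sigma$ with endpoints in $X_s$. There are countably many shapes, so along a subsequence of $s$, every $p_s(\sigma)$ tends to a limit $p(\sigma)$. Let $A^*$ be the algorithm that uses these limits as its acceptance probabilities.

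Given a generic instance, move its endpoints into $X_s$ while preserving their order. Run $A$ on the moved instance and $A^*$ on the original, with the same order and coins. There are finitely many steps and possible shapes, so along the subsequence the two runs agree with probability tending to $1$. Hence $CR(A)\ge CR(A^*)$, where the latter is measured over generic instances.

\emph{Removing the neighbours.} Define the pattern rule $p^*(\tau)=p(\tau,r,r)$. The solution grows only when a $\pfree$ interval is taken. Suppose that for some $k<2r$, with $k$ intervals held, $A^*$ refuses $\pfree$ intervals in all $k+1$ gaps. Then it never holds more than $k$ intervals, and its ratio is infinite.

Otherwise we can choose disjoint intervals $B_1,\dots,B_{2r}$ with distinct endpoints, such that $B_{k+1}$ is enabled when exactly $B_1,\dots,B_k$ are held. Make them heavy, with smaller indices faster. In the gap that has $r$ of them on each side, place $g$ disjoint scaled copies of a generic instance $\mathcal I$, and regard all items of these copies as light.

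In a $1$-separated run, $B_1,\dots,B_{2r}$ are taken in this order before any light item arrives, and they are never displaced. After that, $A^*$ acts as $p^*$ on every copy of $\mathcal I$. Choosing $\delta$ small enough in Lemma~\ref{lem:sep}, we get
\[
CR(A^*)\ge\frac{g\cdot OPT(\mathcal I)}{2r+1+g\cdot\E[ALG_{p^*}(\mathcal I)]}.
\]
Letting $g\to\infty$ and taking the supremum over $\mathcal I$ gives $CR(A^*)\ge CR(p^*)\ge2$.
\end{proof}

\subsection{A matching upper bound}

We now analyze \Sub\ on arbitrary instances, generic or not. An item identical to a held interval is treated as replacing it. A \emph{trace} starts whenever an item is taken without conflict. Its current interval is replaced by every arriving item contained in it, and is affected by nothing else. So $ALG$ is the number of traces.

Fix an optimal set of items $\mathcal O$. Let $J$ be an item and $P$ a set of other items. Start a trace at $J$, and let $P$ arrive in uniformly random order. For $o\in\mathcal O\cap P$, let $c(o;J,P)$ be the probability that $o$ conflicts with the current interval of this trace when it arrives. Let
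\[
C(J,P)=\sum_{o\in\mathcal O\cap P}c(o;J,P).
\]

\begin{lemma}\label{lem:trace}
We have $C(J,P)\le2$. If $J\in\mathcal O$, then $C(J,P)=0$.
\end{lemma}
\begin{proof}
The current interval always lies in $J$, which gives the second claim. We prove the first by induction on $|P|$, the case $P=\emptyset$ being trivial. Let $D$ be the set of items of $P$ contained in $J$, and put $d=|D|$ and $\mu=|D\cap\mathcal O|$.

Only optimal items that intersect $J$ contribute. For such an item $o$, the outcome depends only on the relative order of $D\cup\{o\}$. If $o$ comes first, it conflicts with $J$. If some $X\neq o$ comes first, the current interval becomes $X$, and the rest of $D\cup\{o\}$ is still in uniform order. The conditional probability of a conflict is then $c(o;X,P\setminus\{X\})$. Write
\[
S(o)=\sum_{X\in D\setminus\{o\}}c(o;X,P\setminus\{X\}).
\]

If $o\notin D$, we get $(d+1)\,c(o;J,P)=1+S(o)$. There are at most two such items, since each contains an endpoint of $J$. If $o\in D$, we get $d\cdot c(o;J,P)=1+S(o)$, and so $(d+1)\,c(o;J,P)\le2+S(o)$. Summing over $o$ gives
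\[
(d+1)\,C(J,P)\le2+2\mu+\sum_{X\in D}C(X,P\setminus\{X\}).
\]
The $\mu$ terms with $X\in\mathcal O$ are zero, and each of the other $d-\mu$ terms is at most $2$ by induction. The right-hand side is therefore at most $2(d+1)$.
\end{proof}

\begin{theorem}\label{thm:two}
The competitive ratio of \Sub\ under random-order arrivals is exactly $2$.
\end{theorem}
\begin{proof}
When an optimal item arrives, it either starts a trace or conflicts with the current interval of some trace. Charge it to such a trace. Condition on the first $t$ arrivals, and suppose that the $t$-th one starts a trace. The remaining items come in uniform order. By Lemma~\ref{lem:trace}, the total charge to this trace is $1$ if its first item is optimal, and is at most $2$ in expectation otherwise. Hence
\[
OPT\le2\sum_t\Pr[\text{a trace starts at step }t]=2\,\E[ALG].
\]
The matching lower bound is in \cite{BK24}, and in Theorem~\ref{thm:class}.
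\end{proof}

\section{A Lower Bound for All Algorithms}

For adversarial order, a bound of $\frac43$ follows from three intervals, by making the algorithm guess on which side the last one will appear \cite[Lemma 3.7]{BK23}. We force the same guess under random order. As in the streaming bounds of \cite{EHR16,ADHKN26}, the optimal solution is hidden at a random index among overlapping intervals.

\begin{theorem}\label{thm:all}
No randomized online algorithm with revoking has ratio less than $\frac43$ under random-order arrivals. This holds on single-length instances with arbitrarily large $OPT$, even if the number of items is known.
\end{theorem}
\begin{proof}
For $1\le i\le N$, let $L_i=[i-N,i)$ and $R_i=[i,i+N)$. Choose $z$ uniformly from $\{1,\dots,N\}$, and let the instance be
\[
\{L_i: i\ge z\}\cup\{R_j:j\le z\}.
\]
It has $n=N+1$ items. The $L$-intervals pairwise conflict, as do the $R$-intervals, and $L_i$ is disjoint from $R_j$ exactly when $i\le j$. So $\{L_z,R_z\}$ is the only disjoint pair. By averaging, it suffices to bound the performance of a deterministic algorithm on this distribution.

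Let $h$ be the sequence of arrivals that precede the later of $L_z$ and $R_z$. After $h$ the algorithm holds at most one interval. It can finish with two only if it holds the earlier of $L_z$ and $R_z$ at that point.

Suppose that $h$ contains intervals of both kinds. Let $i$ be its least $L$-index and $j$ its greatest $R$-index, so $j<i$. There are exactly two ways to obtain this $h$. Either $z=i$ and the next item is $R_i$, or $z=j$ and the next item is $L_j$. Each has probability
\[
\frac1N\cdot\frac{(n-|h|-1)!}{n!}.
\]
The algorithm must hold $L_i$ to succeed in the first case, and $R_j$ to succeed in the second. Given $h$, it therefore succeeds with probability at most $\frac12$.

If $h$ lacks one of the two kinds, then $R_z$ is the first $R$-interval to arrive or $L_z$ is the first $L$-interval. This has probability at most
\[
\frac1N\sum_{z=1}^N\Big(\frac1z+\frac1{N-z+1}\Big)\le\frac{2(1+\ln N)}N.
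\]
Hence $\E[ALG]\le\frac32+\frac{1+\ln N}N$, while $OPT=2$.

To make $OPT$ large, take $g$ disjoint translates of the construction, with independent values of $z$. Consider one translate, and fix the items and arrival positions of all the others. The algorithm then acts on this translate as a deterministic online algorithm, so the bound above applies to it. Summing over the translates and letting $N\to\infty$ proves the theorem.
\end{proof}

No larger bound can come from instances with $OPT\le2$. Consider the algorithm that holds an earliest-ending interval until a disjoint one arrives, and then keeps both. If $OPT=2$, fix an earliest-ending item and a latest-starting item of the instance. The algorithm gets two intervals whenever the former arrives before the latter, so $\E[ALG]\ge\frac32$.

\section{Conclusions}

The best ratio of a local algorithm under random-order arrivals is $2$, and \Sub\ attains it. Among pattern rules, any additional kind of replacement makes the ratio unbounded. An algorithm that beats $2$ must therefore use more than a bounded neighbourhood of the new interval, for example past arrivals, a clock, or random choices that persist between steps.

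We leave three questions open. Does the bound of $2$ extend to memoryless algorithms that see the entire solution? Our reduction would then leave a dependence on the size of the solution and on the rank of the conflict within it. How fast does the ratio of Revoke-to-the-Left grow with the number of items? Finally, is $\frac43$ the optimal ratio for unrestricted algorithms, at least for a single length?

\appendix
\section{Randomized versions of \Sub}

\begin{lemma}\label{lem:lazy}
Let $p$ have support $\{\pfree,\pinside\}$, and let $\gamma=\min\{p(\pfree),p(\pinside)\}$. Then $CR(p)\le4+2/\gamma$.
\end{lemma}
\begin{proof}
Take a generic instance with $n$ items, and an optimal solution of least total length. None of its items properly contains another item of the instance, so an optimal item that is taken is never displaced.

Call an optimal item \emph{open} if it has not arrived and its current pattern is $\pfree$ or $\pinside$. Let $w_t$ be the number of open items just before step $t$. A held interval intersects at most two optimal items that it does not properly contain, and the solution never shrinks. So at most $2\,ALG$ of the optimal items still to arrive are not open, and
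\[
\E[w_t]\ge\frac{n-t+1}n\,OPT-2\,\E[ALG].
\]
Given the past, step $t$ takes an optimal item with probability at least $\gamma w_t/n$. Summing over $t$ gives
\[
\E[ALG]\ge\gamma\Big(\frac{OPT}2-2\,\E[ALG]\Big),
\]
which rearranges to the claimed bound.
\end{proof}

\end{document}
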